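# Parallel Quantile Regression: A Conditionally Optimal Dimension-Free Rate via an MM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression quantile can be approximated by a sequence of least squares fits, each of which parallelizes well. This paper asks how long the sequence must be and whether any other method can do better. Let $\kappa$ be the ratio of the root mean square residual to the mean check loss at the solution. An accelerated MM algorithm that inverts a single matrix attains relative error $\tau$ in $O(1+\kappa/\tau)$ rounds, whatever the dimensions. Our main result is a matching conditional lower bound. Assume that some problem solvable in polynomial time needs polynomial parallel time, even with quasipolynomially many processors. Then, for any $\delta>0$, no deterministic algorithm with that many processors has worst-case time $(\kappa/\tau)^{1-\delta}$ times a power of the logarithm of the data size. The algorithm may see all the data and process them in any way. The bound covers both accurate solutions with bounded $\kappa$ and crude solutions with large $\kappa$. We also show that, unless every polynomial-time problem is solvable in polylogarithmic space, no polylogarithmic-time parallel algorithm improves the approximation factor $\kappa$ of ordinary least squares to $\kappa^{1-\delta}$.

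**Key words and phrases:** $L_1$ regression, majorization, parallel computation, P-completeness, hardness of approximation.

## 1 Introduction

Ordinary least squares gives a crude but guaranteed approximation to a regression quantile. Let $X$ be an $n\times p$ matrix of full column rank with rows $x_i$, and write $r_i(\theta)=y_i-x_i\theta$. A regression quantile (Koenker and Bassett, 1978) is a minimizer of

$$L(\theta)=\frac1n\sum_{i=1}^n\rho_q[r_i(\theta)],\qquad \rho_q(r)=qr-r1_{\{r<0\}},\qquad 0<q<1.$$

Let $\hat L$ be the minimum. We take it to be positive, since otherwise least squares is exact. Let $\sigma$ be the root mean square residual of a regression quantile, taking the largest value if there are several. The least squares estimate $\theta^0$ satisfies

$$L(\theta^0)\;\le\;\Big[\frac1n\sum_{i=1}^n r_i(\theta^0)^2\Big]^{1/2}\;\le\;\sigma\;=\;\kappa\hat L,\tag{1}$$

where $\kappa=\sigma/\hat L$. We call $\kappa$ the *outlier index* of the data. It is about 2.5 for median regression on a large sample with normal errors. It is large when a few residuals account for most of the loss.

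Hunter and Lange (2000) improve on $\theta^0$ by an MM, or majorize-minimize, algorithm that performs one weighted least squares fit per iteration. They suspect that MM algorithms which invert a matrix at every iteration lose to interior point methods as $p$ grows. They also hope for a very fast high-dimensional algorithm that avoids these inversions. This raises the question of how fast any algorithm can be when its guarantee is not allowed to deteriorate polynomially with the dimension.

We answer that question under a hypothesis from complexity theory. With one inversion and $O(j)$ iterations, an accelerated MM algorithm replaces the factor $\kappa$ in (1) by $1+\kappa/j$. This upper bound follows from the smoothing method of Nesterov (2005). Our contribution is the converse: under the hypothesis, no parallel algorithm attains the same factor in time $j^{1-\delta}$, up to logarithmic factors. Thus reweighting, Newton steps and preconditioning cannot improve the dimension-free exponent. The hypothesis asserts only that some computation needs some polynomial amount of parallel time, yet the exponent it yields is exact.

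Earlier lower bounds are of two kinds. Oracle bounds (Nemirovski, 1994; Bubeck et al., 2019; Ouyang and Xu, 2021) are unconditional, but they restrict access to the problem and do not cover an algorithm that reads $X$ and factors matrices built from it. P-completeness results do cover such algorithms. They are known for linear programming (Dobkin et al., 1979), for approximating its optimal value (Serna, 1991), and, under polylogarithmic-space reductions, for approximating that value over a fixed polytope (Kalai et al., 2016). Those problems impose inequality constraints exactly, and the results do not supply a relative gap or a rate for regression. On the algorithmic side, interior point methods (Portnoy and Koenker, 1997) and the reweighting method of Ene and Vladu (2019) have iteration bounds growing roughly like $n^{1/2}$ and $n^{1/3}$. These bounds depend polynomially on the dimension and are consistent with ours.

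Section 2 presents the MM algorithm, and Section 3 specifies its competitors and our hypothesis. Section 4 states the complexity results. Section 5 constructs the hard data sets, and Section 6 discusses the limits of the conclusions. Proofs are collected in the appendix.

## 2 An Accelerated MM Algorithm

For $\epsilon>0$, replace the check function by

$$\rho^\epsilon(r)=\max_{q-1\le u\le q}\Big(ur-\frac{\epsilon u^2}{2}\Big).$$

Then $0\le\rho_q-\rho^\epsilon\le\epsilon/2$. The derivative $\psi(r)$ of $\rho^\epsilon(r)$ is $r/\epsilon$ truncated to $[q-1,q]$, so it has Lipschitz constant $1/\epsilon$. Let $L_\epsilon(\theta)$ be the mean of the $\rho^\epsilon[r_i(\theta)]$, and put $\|\theta\|^2=n^{-1}\sum_i(x_i\theta)^2$. The quadratic

$$Q(\theta\mid\eta)=L_\epsilon(\eta)+dL_\epsilon(\eta)(\theta-\eta)+\frac1{2\epsilon}\|\theta-\eta\|^2$$

majorizes $L_\epsilon$ at $\eta$. With $\psi$ applied entrywise, its minimizer is

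$$M(\eta)=\eta+\epsilon(X^tX)^{-1}X^t\psi(y-X\eta).$$

The matrix to be inverted never changes. Majorizers of fixed curvature go back to Böhning and Lindsay (1988), and Heng et al. (2025) apply them to smoothed quantile regression.

Set $\gamma_0=1$, and define $\gamma_{i+1}\in(0,1)$ by $(1-\gamma_{i+1})/\gamma_{i+1}^2=1/\gamma_i^2$. Starting from the least squares estimate $\eta^0=\theta^0$, iterate

$$\theta^{i+1}=M(\eta^i),\qquad \eta^{i+1}=\theta^{i+1}+\gamma_{i+1}(\gamma_i^{-1}-1)(\theta^{i+1}-\theta^i).\tag{2}$$

Extrapolation gives up the descent property in return for the following rate.

**Proposition 1** *If $\sigma\le(j+1)\epsilon\le2\sigma$, then*

$$L(\theta^j)\le\hat L+\frac{5\sigma}{2(j+1)}.$$

Although $\sigma$ is unknown, it lies between the root mean square residual $\sigma_0$ of $\theta^0$ and $\sqrt n\,\sigma_0/\min\{q,1-q\}$. For fixed $q$, one may therefore run $O(\log n)$ values of $\epsilon$ side by side and keep the best result.

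## 3 Parallel Algorithms

To compare (2) with arbitrary methods, we use the circuit model of parallel computation (Greenlaw et al., 1995). Data are rational, and $N$ is their length in bits. A *parallel algorithm* is a family of Boolean circuits of bounded fan-in, indexed by $N$ and any accuracy parameters, that a Turing machine can write down in work space $(\log N)^{O(1)}$. Such circuits may have $2^{(\log N)^{O(1)}}$ gates. Their *depth* measures parallel time.

We use three standard facts.

1. A function computable in polylogarithmic space has a parallel algorithm of polylogarithmic depth. A parallel algorithm of depth $D$ can be simulated in space $D(\log N)^{O(1)}$ (Borodin, 1977).
2. Rational arithmetic and the solution of linear systems have parallel algorithms of polylogarithmic depth (Borodin et al., 1982; Greenlaw et al., 1995).
3. Finding the output of a circuit of NAND gates with given inputs is complete for the class P of polynomial-time problems under logarithmic-space reductions (Ladner, 1975; Greenlaw et al., 1995).

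By the second fact, a weighted least squares fit or a Newton step has polylogarithmic depth when carried out to polynomially many digits. A lower bound on depth is therefore a lower bound, up to logarithmic factors, on the number of such steps.

Some hypothesis is unavoidable. Quantile regression is a linear program, so it would have polylogarithmic depth if all of P did, and that possibility has not been excluded.

**Hypothesis H** *For some $\beta>0$, no parallel algorithm of depth $O(N^\beta)$ finds the output of a given circuit.*

By the first and third facts, H holds unless every problem in P can be solved in space $O(N^\beta)$ for every $\beta>0$.

## 4 Complexity Results

Let $\mathrm{QR}(\kappa,j)$ denote the following task. Given data with a full-rank design and outlier index at most $\kappa$, find $\theta$ satisfying

$$L(\theta)\le\Big(1+\frac\kappa j\Big)\hat L.\tag{3}$$

Thus $j=\kappa/\tau$, where $\tau$ is the relative error. By Proposition 1, $3j$ iterations of (2) suffice. The next proposition shows that this task can simulate nearly $j$ rounds of an arbitrary parallel computation. It needs no hypothesis.

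**Proposition 2** *There is an absolute constant $C$ with the following property. Take a NAND circuit with given inputs, fewer than $2^m$ gates, and depth at most $D$, where $1\le D\le2^m$. Let $\kappa\ge16$ and $j$ be integers, put $k=\lceil\log_2(\kappa j)\rceil$, and suppose that*

$$j\ge CDm^3k^2.$$

*In space polynomial in $m$ and $k$, one can construct data of length $2^{O(mk^2)}$ such that, for every $q\in(0,1)$:*

*(a) the design has full column rank, and the outlier index is at most $\kappa$;*

*(b) if the output of the circuit is 0, then $\theta=0$ is the unique regression quantile;*

*(c) if the output is 1, then every $\theta$ satisfying (3) has $L(\theta)<L(0)$.*

The required value of $j$ is linear in the depth of the circuit and only polylogarithmic in its size. An algorithm polynomially faster than (2) would therefore shorten every parallel computation, including its own. Repeating this speedup leads to our main result.

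**Proposition 3** *Fix a rational $q\in(0,1)$, an integer $\kappa_0\ge16$ and a rational $\nu\ge0$. Put $\kappa(j)=\kappa_0\lceil j^\nu\rceil$, and consider the tasks $\mathrm{QR}(\kappa(j),j)$ for all $N$ and all $j\le N$.*

*(a) They are solved by a parallel algorithm of depth $j(\log N)^{O(1)}$.*

*(b) Under Hypothesis H, they are not solved by any parallel algorithm of depth $j^{1-\delta}(\log N)^{O(1)}$, for any fixed $\delta>0$.*

The choice $\nu=0$ concerns accurate solutions. Even with outlier index at most 16, the dimension-free cost of relative error $\tau$ is essentially $1/\tau$ under H. In particular, no parallel algorithm converges at a global linear rate independent of the data and their dimensions. The choice $\nu=1$ shows that any fixed approximation factor costs essentially $\kappa$. Larger values of $\nu$ show that the product of approximation factor and depth must be essentially $\kappa$.

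At the crude end of this tradeoff a weaker hypothesis suffices, and it is also necessary.

**Proposition 4** *Fix a rational $q\in(0,1)$ and $\delta\in(0,1)$. The following are equivalent.*

*(a) Some parallel algorithm of polylogarithmic depth, given an integer $\kappa\ge16$ and full-rank data with outlier index at most $\kappa$, finds $\theta$ with $L(\theta)\le\kappa^{1-\delta}\hat L$.*

*(b) Every problem in P can be solved in polylogarithmic space.*

Unless (b) holds, the exponent of $\kappa$ in the elementary bound (1) is therefore the best possible at polylogarithmic depth.

## 5 Construction of the Hard Data

Let $\mathbb F$ be the field with two elements. The unknown gate values will form a vector $w\in\mathbb F^d$. The regression coefficients $\theta(\lambda)$ will be indexed by certain vectors $\lambda\in\mathbb F^d$, and their intended values are the parities

$$\chi(\lambda)=(-1)^{\lambda\cdot w}.$$

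For a random vector $G$ in $\mathbb F^d$, define the agreement

$$H(G)=\mathrm E\,[\theta(G)\chi(G)].$$

Note that $H(0)=\theta(0)$. We will deform $G$ along a closed path on which the residuals control every change in $H(G)$. If the circuit outputs 0, the path also reverses the sign of $H(G)$ once. Small residuals then force $\theta(0)$ to be small.

Following a circuit layer by layer through random fingerprints is an idea of Goldwasser et al. (2015). Kalai et al. (2014) use such fingerprints against locally consistent distributions, and Kalai et al. (2016) turn their result into hardness of linear programming. Chiesa et al. (2020) describe locally consistent distributions by signed measures and Fourier analysis. The additional difficulty here is that the local measures may themselves be signed, and each step must lose only a constant factor relative to the root mean square residual.

All random vectors below are functions of finitely many independent uniform bits, called the seed. We identify random vectors that have the same distribution. Fix $k\ge1$. Two kinds of step are allowed, each in either direction.

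A *product step* is specified by affine maps $\Lambda_u:\mathbb F^k\times\mathbb F^k\times\mathbb F\to\mathbb F^d$, one for each seed $u$. It joins

$$G=\Lambda_u(z,a,z\cdot a)\qquad\text{and}\qquad G'=\Lambda_u(z,a,\xi),$$

where $u,z,a,\xi$ are independent and uniform. It thus exchanges one inner product for a fresh bit.

A *substitution step* is specified by vectors $\lambda_u,\mu_u,f_{u1},\dots,f_{uJ}\in\mathbb F^d$ and functions $\Phi_u:\mathbb F^J\to\mathbb F$. Writing $f_u(\alpha)=\sum_l\alpha_lf_{ul}$, it joins

$$G=\lambda_u+f_u(\alpha)\qquad\text{and}\qquad G'=\lambda_u+f_u(\alpha)+\mu_u,$$

where $u$ and $\alpha\in\mathbb F^J$ are independent and uniform. The step is *true* if

$$\mu_u\cdot w=\Phi_u(f_{u1}\cdot w,\dots,f_{uJ}\cdot w)\tag{4}$$

for every $u$. It is *false* if (4) fails for every $u$. When $J=0$, the function $\Phi_u$ is a constant.

A *chain* is a sequence of steps, each starting where its predecessor ends.

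**Proposition 5** *For a circuit as in Proposition 2 and any $k\ge1$, there are a vector $w$ of length $2^{O(m)}$ and a chain from 0 to 0 with $\ell=O(Dm^3k^2)$ steps such that:*

*(a) one substitution step is true if the output is 1 and false if it is 0, and all other substitution steps are true;*

*(b) every random vector in the chain, other than 0, is an end of a product step;*

*(c) seeds have $O(mk^2)$ bits and $J\le2k$. Each coordinate of $\Lambda_u(z,a,\xi)$, $\lambda_u$, $\mu_u$ and $f_{ul}$, and each value of $\Phi_u$, can be computed from the circuit in space polynomial in $m$ and $k$.*

We now convert the chain into residuals. By adding unused bits and zero vectors, we may give all seeds the same length and take $J=2k$ throughout.

For a product step and a seed $u$, define the linear map

$$\tilde\Lambda_u(z,a,\xi,b)=\Lambda_u(z,a,\xi)+(1+b)\Lambda_u(0,0,0)$$

on $V=\mathbb F^{2k+2}$. It agrees with $\Lambda_u$ when $b=1$. There is one regression coefficient $\theta(\lambda)$ for each $\lambda$ in the union of the ranges of these maps. By Proposition 5(b), this union contains every value of every random vector in the chain. Form the Fourier coefficients

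$$c_u(\omega)=\frac1{|V|}\sum_{v\in V}(-1)^{\omega\cdot v}\,\theta(\tilde\Lambda_uv),\qquad\omega\in V.\tag{5}$$

We call these $|V|$ linear functions of $\theta$ a *block*, and $\sum_\omega|c_u(\omega)|$ its *mass*. Let $A(\theta)$ be the average mass over all product steps and seeds.

For a substitution step, expand $(-1)^{\Phi_u(s)}=\sum_{\alpha'}\phi_u(\alpha')(-1)^{\alpha'\cdot s}$ and define

$$\Delta_{u\alpha}=\theta[\lambda_u+f_u(\alpha)+\mu_u]-\sum_{\alpha'}\phi_u(\alpha')\,\theta[\lambda_u+f_u(\alpha+\alpha')].\tag{6}$$

Let $B(\theta)$ be the average of $|\Delta_{u\alpha}|$ over all substitution steps, seeds and $\alpha$.

**Proposition 6** *Every block has mass at least $|\theta(0)|$. If the output is 1, then $\theta=\chi$ gives every block mass 1 and has $B(\chi)=0$. If the output is 0, then every $\theta$ satisfies*

$$2|\theta(0)|\le\ell\,[\,2^{-k}A(\theta)+B(\theta)\,].\tag{7}$$

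Any affine function of $\theta$ is the residual of an observation. Our data consist of four groups of observations, with residuals

$$\frac{1-\theta(0)}{\ell},\qquad 2^{k+2}c_u(\omega),\qquad \Delta_{u\alpha},\qquad \frac{16}\kappa .$$

The second and third groups range over all the quantities (5) and (6). Replicate whole groups until the four have equal size, and then adjoin $(-x_i,-y_i)$ to every observation $(x_i,y_i)$. Because $\rho_q(r)+\rho_q(-r)=|r|$, for every $q$ we have

$$8L(\theta)=\frac{|1-\theta(0)|}{\ell}+2^{-k}A(\theta)+B(\theta)+\frac{16}{\kappa}.\tag{8}$$

The vector $w$ enters the analysis but is not needed to write down the data.

## 6 Discussion

Under Hypothesis H, the dimension-free parallel cost of quantile regression is determined up to an arbitrarily small change in the exponent. The kind of algorithm that Hunter and Lange (2000) hoped for, an MM algorithm without repeated inversions, attains it. Its rate is only sublinear, but no more elaborate method improves that rate without paying for the dimension.

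The conclusions have several limits. They are conditional, and they concern deterministic algorithms in the worst case. The hard designs are artificial and have no intercept, so the results say nothing about typical data from a correctly specified model. We report no numerical comparisons.

The data sets we construct are also quasipolynomially larger than the circuits they encode. We therefore obtain no lower bound that is polynomial in $n$ alone. When $\kappa/\tau$ is large relative to $n^{1/2}$, interior point methods have the better guarantee. We do not know whether the reduction can be made polynomial in size.

## 7 Appendix: Proofs

**Proof of Proposition 1:** The argument is the standard one for accelerated gradient methods (Nesterov, 2005; Beck and Teboulle, 2009). Majorization, the quadratic form of $Q$, and convexity give

$$L_\epsilon[M(\eta)]\le Q[M(\eta)\mid\eta]=Q(\theta\mid\eta)-\frac{\|\theta-M(\eta)\|^2}{2\epsilon}\le L_\epsilon(\theta)+\frac{\|\theta-\eta\|^2-\|\theta-M(\eta)\|^2}{2\epsilon}$$

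for all $\theta$ and $\eta$. Put $\zeta^0=\theta^0$ and $\zeta^{i+1}=\theta^i+(\theta^{i+1}-\theta^i)/\gamma_i$. Then

$$\eta^i=(1-\gamma_i)\theta^i+\gamma_i\zeta^i,\qquad \theta^{i+1}=(1-\gamma_i)\theta^i+\gamma_i\zeta^{i+1}.$$

Let $\hat\theta$ be a regression quantile, and write $h_i=L_\epsilon(\theta^i)-L_\epsilon(\hat\theta)$. Taking $\eta=\eta^i$ and $\theta=(1-\gamma_i)\theta^i+\gamma_i\hat\theta$ yields

$$\frac{h_{i+1}}{\gamma_i^2}\le\frac{1-\gamma_i}{\gamma_i^2}\,h_i+\frac{\|\zeta^i-\hat\theta\|^2-\|\zeta^{i+1}-\hat\theta\|^2}{2\epsilon}.$$

These inequalities telescope to $h_j\le\gamma_{j-1}^2\|\theta^0-\hat\theta\|^2/(2\epsilon)$.

The recursion implies $1/\gamma_{i+1}\ge1/\gamma_i+1/2$, so $\gamma_{j-1}\le2/(j+1)$. Least squares residuals are orthogonal to the columns of $X$, so $\|\theta^0-\hat\theta\|\le\sigma$. Hence

$$L(\theta^j)\le\hat L+\frac\epsilon2+\frac{2\sigma^2}{\epsilon(j+1)^2}.$$

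The stated range of $\epsilon$ gives the result. ∎

The proof of Proposition 5 needs one more definition and two auxiliary propositions. Consider vectors $e$ over $\mathbb F$ whose coordinates are indexed by bit strings $s=(s_1,\dots,s_T)$. We say that $e$ has *width at most $b$* if

$$e(s)=e_0E_1(s_1)\cdots E_T(s_T)e_*,\tag{9}$$

where $e_0$ is a row vector, $e_*$ is a column vector, and the $E_i(0),E_i(1)$ are $b\times b$ matrices. Smaller matrices may be padded with zeros. Width in another *order* is defined by permuting the bits of $s$ first. In a common order, the width of a sum is at most the sum of the widths, as block diagonal matrices show.

Let $R$ be the random vector in which $R(s)$ is the first coordinate of

$$v_0A_1(s_1)\cdots A_T(s_T).$$

Here the row vector $v_0\in\mathbb F^k$ and the $k\times k$ matrices $A_i(0),A_i(1)$ are independent and uniform. Write $R_\pi$ for the analogous vector in the order $\pi$.

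We will use two consequences of the definition of a step without further comment. First, applying an affine map to every member of a chain of product steps gives another such chain. Second, the chain and the affine map may depend on additional independent random bits, provided the number of steps does not. Those bits are simply included in $u$.

**Proposition 7** *If $e$ has width at most $b$, then $R$ and $R+e$ are joined by a chain of $4Tbk$ product steps with seeds of $O(Tk^2+Tbk)$ bits.*

**Proof:** We use a hybrid argument in the manner of Goldreich et al. (1986). With the notation of (9), put $e_i(s)=e_0E_1(s_1)\cdots E_i(s_i)$. Given $b\times k$ matrices $U_i(0),U_i(1)$, define $v_0(s)=v_0$ and

$$v_i(s)=v_{i-1}(s)A_i(s_i)+e_{i-1}(s)U_i(s_i).\tag{10}$$

The *output* of this recursion is the vector whose entry at $s$ is the first coordinate of $v_T(s)$. Let $R^{(i)}$ be the output when $U_1,\dots,U_i$ are independent and uniform and $U_{i+1},\dots,U_T$ vanish. Then $R^{(0)}=R$.

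In the construction of $R^{(i)}$, condition on the matrices $A_1,\dots,A_T$. For any fixed $b\times k$ matrix $Z$, we claim that

$$\{v_i(s)\}_s\quad\text{and}\quad\{v_i(s)+e_i(s)Z\}_s\quad\text{have the same distribution.}\tag{11}$$

For $i=0$, translate $v_0$ by $e_0Z$. For $i\ge1$, translate $U_i(t)$ by $E_i(t)Z$ for $t=0,1$. These translations preserve the uniform distribution and prove (11).

Now let $i<T$, and take $Z$ uniform and independent of everything else. By (10) and (11), $R^{(i)}$ has the distribution of the output obtained by setting

$$U_{i+1}(t)=ZA_{i+1}(t),\qquad t=0,1.$$

Replace the $2bk$ entries of these two products by fresh bits, one at a time. The result is $R^{(i+1)}$.

We check that each replacement is a product step. The entry being replaced is $z\cdot a$, where $z$ is a row of $Z$ and $a$ is a column of one of the matrices $A_{i+1}(t)$. Condition on all random bits other than $z$, $a$ and the fresh bit $\xi$. Every other entry of $U_{i+1}$ is then a constant, a linear function of $z$ alone, or a linear function of $a$ alone. The vectors $v_i(s)$ and $e_i(s)$ and the matrices $A_{i+2},\dots,A_T$ are fixed. By (10), the output is a linear function of the entries of $A_{i+1}$ and $U_{i+1}$. It is therefore affine in $(z,a,\xi)$, and setting $\xi=z\cdot a$ recovers the output before the replacement.

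Thus $2Tbk$ product steps join $R$ to $R^{(T)}$. Apply (11) with $i=T$ and a matrix $Z$ whose first column is $e_*$. It shows that $R^{(T)}$ and $R^{(T)}+e$ have the same distribution. Retracing the steps with $e$ added to every vector leads to $R+e$. ∎

**Proposition 8** *If $e$ has width at most $2k$ in some specified order, then $R$ and $R+e$ are joined by $O(T^3k^2)$ product steps with seeds of $O(Tk^2)$ bits.*

**Proof:** Suppose that the orders $\pi$ and $\pi'$ differ by exchanging two adjacent positions. For bits $s$ and $t$,

$$E(t)E'(s)=\begin{pmatrix}1_{\{s=0\}}I&1_{\{s=1\}}I\end{pmatrix}\begin{pmatrix}E(t)E'(0)\\E(t)E'(1)\end{pmatrix}.$$

Hence a vector of width at most $k$ in one of the two orders has width at most $2k$ in the other.

Take $R_\pi$ and $R_{\pi'}$ independent. Conditional on $R_{\pi'}$, Proposition 7 joins $R_\pi$ to $R_\pi+R_{\pi'}$. Conditional on $R_\pi$, it joins this sum to $R_{\pi'}$. The two chains together have $16Tk^2$ steps.

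Any order is reached by fewer than $T^2$ adjacent exchanges. Pass from $R$ to $R_\pi$, where $\pi$ is the specified order. Apply Proposition 7 to reach $R_\pi+e$, and undo the exchanges with $e$ added. Each step involves at most two of the vectors $R_\pi$, so the seed lengths do not accumulate. ∎

**Proof of Proposition 5:** Index the gates by $I=\{0,1\}^m$, adding an input gate $o$ of value 1 and unused input gates as needed. The level of a gate is the length of the longest path reaching it from an input. Levels can be computed in space $O(m^2)$, because the existence of a path of given length can be tested by recursive bisection.

For $0\le t\le D$, let $w_t(g)$ be the value of gate $g$ if its level is at most $t$, and 0 otherwise. The vector $w_0$ is known from the inputs. Each of $w_{t-1}$ and $w_t$ is a known quadratic function of the other:

- To obtain $w_t$ from $v=w_{t-1}$, take $v(g)^2$ at levels below $t$ and 0 at levels above $t$. At a gate of level $t$ with inputs $g_2,g_3$, take $v(o)^2+v(g_2)v(g_3)$.
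- To obtain $w_{t-1}$ from $v=w_t$, take $v(g)^2$ at levels below $t$ and 0 elsewhere.

Let $w$ be the concatenation of all the vectors $w_t$ and $w_t\otimes w_t$. Write $[\lambda]_t$ for the vector equal to $\lambda$ in the positions of $w_t$ and zero elsewhere. Write $[\lambda]_{tt}$ similarly for the positions of $w_t\otimes w_t$.

Let $t$ and $t'$ be adjacent integers in either order, so that

$$w_{t'}(g_1)=\sum_{g_2,g_3}K(g_1,g_2,g_3)\,w_t(g_2)w_t(g_3)\tag{12}$$

with known coefficients $K$. Let $R$ and $R'$ be independent copies of the random vector above, with $T=m$. We claim that $O(m^3k^2)$ steps join

$$[R]_t\qquad\text{to}\qquad[R]_t+[R']_{t'},\tag{13}$$

with every substitution step true.

Let $R''$ be an independent random vector of the same kind with $T=5m$. Its index is $(g_1,\dots,g_5)\in I^5$, read from left to right. Define a linear map $\Pi:\mathbb F^{I^5}\to\mathbb F^{I^2}$ by

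$$(\Pi e)(g_4,g_5)=\sum_{g_1,g_2,g_3}K(g_1,g_2,g_3)\,e(g_1,\dots,g_5).$$

In $\Pi R''$, the sum affects only the initial row vector and the first $3m$ matrices, and it collapses them to a single row vector. Cutting the remaining matrix product between $g_4$ and $g_5$ gives

$$(\Pi R'')(g_4,g_5)=\sum_{l=1}^kf_l(g_4)f_{k+l}(g_5).\tag{14}$$

Every linear combination of $f_1,\dots,f_k$ has width at most $k$, as does every linear combination of $f_{k+1},\dots,f_{2k}$. Thus $f(\alpha)=\sum_l\alpha_lf_l$ has width at most $2k$. Take $\alpha$ uniform and independent, and proceed as follows.

1. Conditional on the seed of $R''$ and on $\alpha$, use Proposition 7 to pass from $[R]_t$ to $[R+f(\alpha)]_t$.

2. Add $\mu=[\Pi R'']_{tt}$ by a substitution step with vectors $[f_l]_t$ and $\Phi(s)=\sum_{l\le k}s_ls_{k+l}$. This step is true, because (14) gives
$$\Pi R''\cdot(w_t\otimes w_t)=\sum_{l\le k}(f_l\cdot w_t)(f_{k+l}\cdot w_t).$$

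3. Reverse stage 1 with $\mu$ added to every vector. This leads to $[R]_t+[\Pi R'']_{tt}$.

4. Put $e(g_1,\dots,g_5)=R'(g_1)1_{\{g_2=g_4,\ g_3=g_5\}}$. Read the bits of $g_1$ first, then the bits of $g_2$ and $g_4$ in matching pairs, and then those of $g_3$ and $g_5$ in matching pairs. In this order $e$ has width at most $\max\{k,2\}\le2k$. Conditional on the seed of $R'$, Proposition 8 joins $R''$ to $R''+e$. Applying $\Pi$ and adding $[R]_t$, we reach $[R]_t+[\Pi R''+\Pi e]_{tt}$.

5. Add $[\Pi e]_{tt}+[R']_{t'}$ by a substitution step with $J=0$ and $\Phi=0$. This step is true, because (12) gives $\Pi e\cdot(w_t\otimes w_t)=R'\cdot w_{t'}$. We reach $[R]_t+[\Pi R'']_{tt}+[R']_{t'}$.

6. Reverse stages 1–3 with $[R']_{t'}$ added to every vector.

This proves (13). Interchanging $t$ and $t'$ joins the same sum to $[R']_{t'}$. Hence $O(m^3k^2)$ steps join $[R]_t$ to $[R]_{t'}$.

We now assemble the closed chain. Pass from 0 to $[R]_0$ by the true substitution step with $J=0$, $\mu=[R]_0$ and $\Phi=R\cdot w_0$. Continue through the levels to $[R]_D$. Let $e$ be the unit vector at the output gate, which has width 1. Proposition 7 leads to $[R+e]_D$. Return to $[R]_D$ by the substitution step with $J=0$, $\mu=[e]_D$ and $\Phi=1$. This step is true if the output is 1 and false if it is 0. Finally, retrace the steps from $[R]_D$ to 0.

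The length bound and part (a) follow. Each substitution step is flanked by product steps, except at the two zero ends of the chain, which gives (b).

For (c), note that each step involves a bounded number of matrix products of length at most $5m$ and width at most $2k$. Its seed therefore has $O(mk^2)$ bits. The required quantities are computed by evaluating these products and the recursion (10), computing levels, and summing over at most $8^m$ indices. All of this takes space polynomial in $m$ and $k$, and none of it requires a gate value beyond $w_0$. ∎

**Proof of Proposition 6:** Fourier inversion in (5) gives

$$\theta(\tilde\Lambda_uv)=\sum_\omega c_u(\omega)(-1)^{\omega\cdot v}.\tag{15}$$

Setting $v=0$ shows that the mass is at least $|\theta(0)|$.

Since $\tilde\Lambda_u$ is linear, $\chi(\tilde\Lambda_uv)=(-1)^{\omega_u\cdot v}$ for some $\omega_u$. For $\theta=\chi$, each block therefore has one entry equal to 1 and all others zero. For a true substitution step, equation (6) becomes

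$$\Delta_{u\alpha}=\chi[\lambda_u+f_u(\alpha)]\Big\{\chi(\mu_u)-(-1)^{\Phi_u(f_{u1}\cdot w,\dots,f_{uJ}\cdot w)}\Big\}=0.$$

This proves the assertion for output 1.

Now let $\theta$ be arbitrary, and consider a product step. By (15), the function $v\mapsto\theta(\tilde\Lambda_uv)\chi(\t\tilde\Lambda_uv)$ is a combination of characters whose absolute coefficients sum to the mass of the block. On the set $b=1$, each character has the form

$$\pm(-1)^{\omega_1\cdot z+\omega_2\cdot a+\omega_3\xi}.$$

If $\omega_3=0$, its expectation is the same whether $\xi$ is fresh or equals $z\cdot a$. If $\omega_3=1$, its expectation is 0 when $\xi$ is fresh. When $\xi=z\cdot a$, averaging over $a$ leaves only $z=\omega_2$, so the expectation has modulus $2^{-k}$. This is the bent property of the inner product (Rothaus, 1976). It follows that

$$|H(G)-H(G')|\le2^{-k}\,\mathrm E_u\sum_\omega|c_u(\omega)|.\tag{16}$$

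For a substitution step, write $h=\theta\chi$. Multiply (6) by $\chi[\lambda_u+f_u(\alpha)+\mu_u]$ and average over $\alpha$. Since $\alpha+\alpha'$ is uniform, the result is

$$\mathrm E_\alpha h[\lambda_u+f_u(\alpha)+\mu_u]-\Big\{\chi(\mu_u)\sum_{\alpha'}\phi_u(\alpha')\chi[f_u(\alpha')]\Big\}\,\mathrm E_\alpha h[\lambda_u+f_u(\alpha)].$$

The factor in braces is $1$ when (4) holds and $-1$ when it fails. Averaging over $u$ gives

$$|H(G')\mp H(G)|\le\mathrm E_{u,\alpha}|\Delta_{u\alpha}|,\tag{17}$$

with the minus sign for a true step and the plus sign for a false one.

If the output is 0, exactly one step is false. The chain begins and ends with $H=\theta(0)$, so summing (16) and (17) along it gives (7). ∎

**Proof of Proposition 2:** Use the data of Section 5, and choose $C$ so that the assumption on $j$ implies $j>18\ell$. If $X\theta=0$, every block vanishes, and (15) gives $\theta=0$. Thus $X$ has full column rank, and $A(\theta)>0$ for $\theta\ne0$.

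Suppose that the output is 0. Apply (7) to half of the terms $2^{-k}A+B$ in (8). Since $|1-\theta(0)|+|\theta(0)|\ge1$,

$$8L(\theta)\ge\frac1\ell+\frac{16}\kappa+\frac{2^{-k}A(\theta)+B(\theta)}2 .$$

The first two terms equal $8L(0)$, which proves (b). All residuals at $\theta=0$ have modulus at most 1, so $\sigma\le1$.

Suppose that the output is 1. Because $A(\theta)\ge|\theta(0)|\ge1-|1-\theta(0)|$,

$$8L(\theta)\ge2^{-k}+\frac{16}\kappa+\Big(\frac1\ell-2^{-k}\Big)|1-\theta(0)|+B(\theta).$$

Here $2^{-k}<1/\ell$, and $\theta=\chi$ attains the value $2^{-k}+16/\kappa$. Every regression quantile therefore has $\theta(0)=1$, $A(\theta)=1$ and $B(\theta)=0$. Each of its blocks has mass exactly 1, so $\sum_\omega c_u(\omega)^2\le1$. The mean square residual in the second group is at most $2^{2k+4}/|V|=4$. The first and third groups contribute nothing, and the mean square in the fourth is at most 1. Hence $\sigma^2\le5/4$.

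In both cases $\sigma\le2$, while (8) gives $\hat L\ge2/\kappa$. This proves (a).

For (c), the inequality $2^k\ge\kappa j$ and the bound (3) give

$$8L(\theta)\le\Big(1+\frac\kappa j\Big)\Big(2^{-k}+\frac{16}\kappa\Big)\le\frac{16}\kappa+\frac{18}j<\frac{16}\kappa+\frac1\ell=8L(0).$$

It remains to check the cost of the construction. Name a vector $\lambda$ by a product step, a seed $u$ and a point $v\in V$ with $\lambda=\tilde\Lambda_uv$. A name has $O(mk^2)$ bits. By Proposition 5(c), two vectors can be compared coordinate by coordinate in space polynomial in $m$ and $k$. We can therefore enumerate the columns of $X$ by keeping the first name of each vector.

An entry of $X$ is found by running through the terms of (5) or (6) and adding those that involve the given column. The coefficients $\phi_u(\alpha')$ are averages of $2^{2k}$ signs. Replicating each group by the product of the sizes of the other three equalizes the groups and leaves the total length $2^{O(mk^2)}$. All counters and partial sums fit in the stated space. ∎

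**Proof of Proposition 3:** For (a), run $3j$ iterations of (2) for the values of $\epsilon$ described in Section 2. In exact arithmetic, the best result has error at most $5\sigma/(6j)$, which leaves room for rounding. The map $M$ is nonexpansive in $\|\cdot\|$, and the extrapolation coefficients lie in $[0,1]$. Existing rounding errors thus grow at most threefold per iteration. Since $j\le N$, polynomially many digits suffice, and each iteration has polylogarithmic depth.

For (b), we may assume $\delta<1$. Let $\mathcal E(\beta)$ be the statement that some parallel algorithm evaluates all circuits with fewer than $2^m$ gates and depth at most $D$ in depth $D^\beta m^{O(1)}$. Here the algorithm is indexed by $m$ and $D\le2^m$ and is generated in space $m^{O(1)}$.

Suppose that the algorithm excluded in (b) exists. Given a circuit, take $j=Dm^6$ and $\kappa=\kappa(j)$. Then $k=O(m)$, so Proposition 2 applies for all sufficiently large $m$. Construct the data, padding them to a length $N\ge j$ that depends only on $m$ and $D$. Run the supposed algorithm and test whether $L(\theta)<L(0)$. The answer is the output of the circuit. Since $\log N=m^{O(1)}$, the construction and the test have depth $m^{O(1)}$, and the algorithm has depth $D^{1-\delta}m^{O(1)}$. Thus $\mathcal E(1-\delta)$ holds.

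We next amplify this speedup, as Lipton and Williams (2013) do in a related setting. We claim that $\mathcal E(\beta)$ and $\mathcal E(\beta')$ together imply $\mathcal E(\beta\beta')$.

The evaluator supplied by $\mathcal E(\beta)$ is itself a circuit. After conversion to NAND gates, it has fewer than $2^{m'}$ gates and depth at most $D'$, where

$$m'=m^{O(1)},\qquad D'\le D^\beta m^{O(1)}.$$

Its description, with its inputs set to the description of the original circuit, can be produced in space $m^{O(1)}$ and hence in depth $m^{O(1)}$. Give this description to the evaluator supplied by $\mathcal E(\beta')$. The total depth is

$$m^{O(1)}+(D')^{\beta'}(m')^{O(1)}\le D^{\beta\beta'}m^{O(1)},$$

and the composite is again generated in space $m^{O(1)}$. This proves the claim.

Consequently, $\mathcal E((1-\delta)^i)$ holds for every fixed $i$. The depth of a circuit is at most the length of its description. Circuits can therefore be evaluated in depth $O(N^\beta)$ for every $\beta>0$, contradicting H. ∎

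**Proof of Proposition 4:** Assume (a), and fix an integer $\nu\ge1/\delta$. Given a circuit with fewer than $2^m$ gates, take $D=2^m$, $j=Dm^6$ and $\kappa=16j^\nu$. Proposition 2 applies for all sufficiently large $m$. Since $\kappa^\delta\ge j$, the algorithm in (a) returns a vector satisfying (3). Comparing $L(\theta)$ with $L(0)$ evaluates the circuit in polylogarithmic depth. The first and third facts of Section 3 now give (b).

Conversely, linear programming finds an exact regression quantile in polynomial time. Under (b), each bit of the solution returned by a fixed polynomial-time algorithm can be computed in polylogarithmic space. All the bits can then be computed in polylogarithmic depth, which gives (a). ∎

## References

Beck, A., and Teboulle, M. (2009), "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, **2**, 183–202.

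Böhning, D., and Lindsay, B. G. (1988), "Monotonicity of quadratic-approximation algorithms," *Annals of the Institute of Statistical Mathematics*, **40**, 641–663.

Borodin, A. (1977), "On relating time and space to size and depth," *SIAM Journal on Computing*, **6**, 733–744.

Borodin, A., von zur Gathen, J., and Hopcroft, J. (1982), "Fast parallel matrix and GCD computations," *Information and Control*, **52**, 241–256.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. (2019), "Complexity of highly parallel non-smooth convex optimization," in *Advances in Neural Information Processing Systems 32*.

Chiesa, A., Manohar, P., and Shinkar, I. (2020), "Testing linearity against non-signaling strategies," *ACM Transactions on Computation Theory*, **12**.

Dobkin, D., Lipton, R. J., and Reiss, S. (1979), "Linear programming is log-space hard for P," *Information Processing Letters*, **8**, 96–97.

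Ene, A., and Vladu, A. (2019), "Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares," in *Proceedings of the 36th International Conference on Machine Learning*.

Goldreich, O., Goldwasser, S., and Micali, S. (1986), "How to construct random functions," *Journal of the ACM*, **33**, 792–807.

Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. (2015), "Delegating computation: Interactive proofs for muggles," *Journal of the ACM*, **62**, Article 27.

Greenlaw, R., Hoover, H. J., and Ruzzo, W. L. (1995), *Limits to Parallel Computation: P-Completeness Theory*, New York: Oxford University Press.

Heng, Q., Zhou, H., and Lange, K. (2025), "Tactics for improving least squares estimation," arXiv:2501.02475.

Hunter, D. R., and Lange, K. (2000), "Quantile regression via an MM algorithm," *Journal of Computational and Graphical Statistics*, **9**, 60–77.

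Kalai, Y. T., Raz, R., and Regev, O. (2016), "On the space complexity of linear programming with preprocessing," in *Proceedings of the 2016 ACM Conference on Innovations in Theoretical Computer Science*.

Kalai, Y. T., Raz, R., and Rothblum, R. D. (2014), "How to delegate computations: The power of no-signaling proofs," in *Proceedings of the 46th ACM Symposium on Theory of Computing*.

Koenker, R., and Bassett, G. (1978), "Regression quantiles," *Econometrica*, **46**, 33–50.

Ladner, R. E. (1975), "The circuit value problem is log space complete for P," *SIGACT News*, **7**, 18–20.

Lipton, R. J., and Williams, R. (2013), "Amplifying circuit lower bounds against polynomial time, with applications," *Computational Complexity*, **22**, 311–343.

Nemirovski, A. (1994), "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, **10**, 451–463.

Nesterov, Y. (2005), "Smooth minimization of non-smooth functions," *Mathematical Programming*, **103**, 127–152.

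Ouyang, Y., and Xu, Y. (2021), "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, **185**, 1–35.

Portnoy, S., and Koenker, R. (1997), "The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators," *Statistical Science*, **12**, 279–300.

Rothaus, O. S. (1976), "On 'bent' functions," *Journal of Combinatorial Theory, Series A*, **20**, 300–305.

Serna, M. (1991), "Approximating linear programming is log-space complete for P," *Information Processing Letters*, **37**, 233–236.
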